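# Parallel Tempering With a Provably Tuned Mixture Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering (PT) can be much faster when its reference distribution is fitted to the target. The existing guarantee for this fit assumes that the sampler already mixes for every candidate reference, and it does not cover mixtures. We show that it is enough for one good reference to exist. Let the target be an arbitrary density on $\mathbb R^d$, known up to a constant, and suppose that all but a fraction $\eta$ of its mass lies under $M$ times some unknown mixture of $k$ Gaussians. From target draws and density evaluations, we compute a Gaussian mixture that covers all but $\eta+\epsilon$ of the mass when multiplied by $B=\exp(O(\log^2(kM/\epsilon)))$. The running time is polynomial in $d$ and $B$. We make no assumption on smoothness, tails, separation, conditioning or mixing. For components with bounded condition number, $B$ is polynomial and the number of draws does not depend on $d$. In that case the method also recovers modes that the draws never visit. Under an overlap condition on the annealing path, this gives a polynomial-time sampler that starts from the prior and needs no local exploration. Finally, we prove that the dependence of this recovery on the condition number is optimal.

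## 1 Introduction

The efficiency of parallel tempering (PT) depends on how far its reference distribution is from the target. In Bayesian problems the usual reference is the prior, which is often very far from the posterior. Surjanovic, Syed, Bouchard-Côté and Campbell [1] therefore proposed to learn the reference from the sampler's own output, by moment matching in an exponential family. They observed that a learned reference can forget modes, and they stabilized it with a second annealing path that ends at the prior.

A basic question remains: *if the variational family contains a good reference, can we find one?* The convergence theorem of [1] assumes a spectral gap that is uniform over the family, so it applies when the sampler mixes however badly it is tuned. It also requires bounded sufficient statistics. Larger families are left there as future work. Gaussian mixtures are the natural larger family for multimodal targets, but fitting them is a non-convex problem. When only draws are available, there is strong evidence that estimating such a mixture takes time $d^{\Omega(k)}$ [15].

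In this work, we answer the question for Gaussian mixtures and arbitrary targets. The method uses the fact that a PT algorithm has both draws and an unnormalized density. Our main result (Theorem 3.2) is a gradient-free tuning procedure that competes with every mixture of $k$ Gaussians. Its cost is a fixed polynomial in the dimension times a quasi-polynomial in the other parameters, and the quality of its output does not depend on the dimension. The target may be discontinuous, heavy-tailed, or split into exponentially many isolated modes.

For well-conditioned components the procedure runs in polynomial time, and it also repairs forgetting. If the draws see any non-negligible part of a Gaussian component, the whole component is recovered (Theorem 3.3). Applying this along an annealing path removes the need for posterior draws (Corollary 3.4). The exponent in the cost of recovery is linear in the condition number, and no algorithm can improve this (Theorem 3.5).

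**Related work.** Guarantees for tempering usually assume efficient local exploration [2, 3], or a structure under which local kernels mix within each mode [4–6]. Results that use draws or warm starts as advice assume a higher-order spectral gap or a functional inequality for each component [7, 8]. Under our hypotheses, local kernels need not mix at all. Adaptive mixture proposals [9, 10] come without global complexity bounds. Boosting [11] reduces mixture fitting to a non-convex problem for a single component. Gaussian mixtures can also be learned from draws alone [12–14], subject to the barrier of [15] for general covariances. The closest guarantee that we know is due to Ivkov and Kothari [16]. From a sample with inlier fraction $\alpha$, they find a list containing a Gaussian whose overlap with the true one is $\exp(-\mathrm{poly}(1/\alpha))$, in time $d^{\mathrm{poly}(1/\alpha)}$. With density evaluations, Propositions D.1 and E.1 give overlap $\exp(-O(\log^2(1/\alpha)))$ in time $d^{O(1)}\exp(O(\log^2(1/\alpha)))$.

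Several ingredients have earlier sources. The use of queries for list decoding goes back to Goldreich and Levin [17]. Regression of a log density on sufficient statistics appears in [18], Gaussian windows in stochastic localization [19], and rounding by repeated doubling along a subspace in [20]. Our preconditioner combines the rotation invariance of Gaussian samples [21] with a test in the style of Blum, Luby and Rubinfeld [22]. We also use sample compression [23] and maximal-volume selection [24].

## 2 Background

Let $\pi=\pi_1$ be a probability density on $\mathbb R^d$. We can evaluate $\gamma=Z\pi$, where $Z$ is unknown. Given a reference $\pi_0$ and a schedule $0=\beta_0<\dots<\beta_N=1$, PT runs one chain for each density $\pi_{\beta_n}\propto\pi_0^{1-\beta_n}\pi_1^{\beta_n}$. It alternates local exploration with Metropolized swaps between adjacent chains. A *restart* occurs when a reference draw reaches the target chain [2]. The stabilized algorithm of [1] has two such paths: a *fixed leg* from $\pi_0$, and a *variational leg* from a tuned density $q$.

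We count operations on real numbers. An evaluation of $\gamma$ or of an elementary function costs one unit, as does a uniform or Gaussian variate. A spectral decomposition costs a polynomial in $d$. Running times are expectations. The letter $C$ denotes an absolute constant that may change between occurrences. We write $f\wedge g=\min\{f,g\}$, and $\varphi_A$ for the density of $\mathcal N(0,A)$.

## 3 Parallel tempering with a mixture reference

We measure the quality of a reference by the mass that it leaves uncovered,
$$
U_M(q)=\int(\pi-Mq)_+=1-\int\pi\wedge Mq,\qquad M\ge1 .
$$
For $M=1$ this is the total variation distance. For $M>1$, Markov's inequality gives $U_M(q)\le(\mathrm{KL}(\pi\|q)+1)/\log M$. A reference that is good for the forward KL objective of [1] is therefore good in our sense.

This is the relevant quantity when local exploration cannot be trusted. Consider the shortest variational leg. It has one chain that is refreshed from $q$, and one target chain that starts from $q$ and moves only by swaps.

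**Proposition 3.1 (Coverage governs the variational leg).** *Let $q$ be a positive density, and let $\nu_t$ be the law of the target chain after $t$ swap proposals. Then $\|\nu_t-\pi\|_{\rm TV}\ge U_{t+1}(q)$. If $0<\epsilon<1$ and $t\ge M\epsilon^{-3}$, then*
$$
\int(\pi\wedge Mq-\nu_t)_+\le3\epsilon,\qquad\text{and hence}\qquad\|\nu_t-\pi\|_{\rm TV}\le U_M(q)+3\epsilon .
$$
*At stationarity, a swap is accepted with probability at least $(1-U_M(q))^2/M$.*

### 3.1 Competing with the best Gaussian mixture

Fix $\kappa\ge2$ and a finite list $\mathcal S$ of positive definite matrices, both known to the algorithm. Call $\mathcal N(m,\Sigma)$ *$\kappa$-regular* if $S\preceq\Sigma\preceq\kappa S$ for some $S\in\mathcal S$. For example, the list $\{2^jI:|j|\le J\}$ allows well-conditioned components of very different unknown scales.

**Theorem 3.2 (Oracle inequality for reference tuning).** *Let $k\ge1$, $M\ge1$, $0<\epsilon\le1/2$ and $\lambda=kM/\epsilon$. There is an algorithm that takes these parameters and $n$ independent draws from $\pi$, evaluates $\gamma$, and returns a mixture $\hat q$ of at most $Ck\log(1/\epsilon)$ Gaussians. For every target $\pi$ and every mixture $q^*$ of $k$ Gaussians as specified below, with probability at least $1-\epsilon$,*
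$$
U_B(\hat q)\le U_M(q^*)+\epsilon .
$$

*(a) For arbitrary non-degenerate components, the running time is $(dB)^C$, with*
$$
B=\lambda^{C\log\lambda},\qquad n\le C\Big(d^2+\frac k\epsilon\,(d+\log^2\lambda)\Big).
$$

*(b) For $\kappa$-regular components, the running time is $(d|\mathcal S|B)^C$, with*
$$
B=\lambda^{C\min\{\kappa,\ \log(\kappa\lambda)\}},\qquad n\le C\,\frac k\epsilon\Big(\log\kappa+\log\lambda\,\log\frac k\epsilon\Big).
$$

The draws may come from independent runs of the fixed leg. If each run has total variation error $\delta$, the failure probability grows by at most $n\delta$. Once $\hat q$ is tuned, Proposition 3.1 produces any number of further draws, each with error $U_M(q^*)+4\epsilon$. Each takes $\lceil B\epsilon^{-3}\rceil$ swap proposals, whatever the dimension.

The reference also yields the normalizing constant. Let $\hat Z$ be the average of $\gamma/\hat q$ over $K$ draws from $\hat q$. Splitting the weight $\pi/\hat q$ at $B$ gives $\mathbb E|\hat Z/Z-1|\le2U_B(\hat q)+\sqrt{B/K}$.

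### 3.2 Tuning the mixture reference

Suppose that a fraction $e^{-L}$ of the target lies under a Gaussian $q=\mathcal N(m,\Sigma)$, and that $X$ is a draw from this part. The function $\log\gamma$ need not resemble a quadratic near $X$. After Gaussian smoothing, however, it does. At a random point near $X$, the smoothed log densities of $\pi$ and $q$ differ by $O(L)$, *with exponential tails*.

A quadratic in a Gaussian vector that has such tails has variance $O(L)$, where its size alone would suggest $O(L^2)$. A regression that is sensitive to the tails therefore finds the coefficients with squared error $O(L)$ in every dimension. This is accurate enough to evaluate the smoothed density at a slightly larger scale by importance sampling. Errors do not accumulate, since a worse proposal only increases the cost of the next fit.

> **Algorithm 1: Local fit at a shape $S\succ0$.** Work in the coordinates $S^{-1/2}x$. The input is a draw $X$.
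>
> 1. Set $(\hat b,\hat G)=(0,0)$.
> 2. For each scale $s$ in a fine increasing grid that ends at $1$:
>    - Draw standard normal vectors $z_i$.
>    - Estimate $(\gamma*\varphi_{sI})(X+\sqrt s\,z_i)$ by importance sampling, with a proposal built from $(\hat b,\hat G)$.
>    - Refit $c-\hat b^\top z-\frac12z^\top\hat Gz$ to the logarithms of these estimates, using a hinge loss.
> 3. Return $(\hat b,\hat G)$.

In these coordinates, $\hat G$ estimates $G=(I+\Sigma)^{-1}$ and $\hat b$ estimates $G(X-m)$. The next algorithm uses $\hat G$ to stretch the shape until it nearly matches $\Sigma$. Gaps in the target can hide $O(L)$ long directions from this process. Those directions are recovered from the differences between the centres that different draws suggest.

> **Algorithm 2: Candidate components.** The input is a matrix $S_0$, two batches of draws, and integers $T$ and $r$.
>
> 1. Start a tree of shapes with root $S_0/3$.
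> 2. Take the draws of the first batch in turn. For each shape $S$ of depth less than $2T$ that is already in the tree, run Algorithm 1 and record $(S,\hat G)$. Add the child $S^{1/2}(I+P)S^{1/2}$, where $P$ projects onto the eigenvectors of $\hat G$ with eigenvalue at most $1/20$.
> 3. For each recorded pair, work in the coordinates $S^{-1/2}x$:
>    - Set $\hat\Sigma=f(\hat G)$, where $f(t)$ is $1/t-1$ clipped to $[3,128]$.
>    - For each draw $X_j$ of the second batch, obtain $\hat b_j$ from Algorithm 1 and set $c_j=X_j-(I+\hat\Sigma)\hat b_j$.
>    - For each index $j_0$ and each index set $J$ with $|J|\le r$, output $\mathcal N(c_{j_0},\hat\Sigma+\kappa P_W)$. Here $P_W$ projects onto $W=\mathrm{span}\{c_j-c_{j_0}:j\in J\}$.

The final mixture is selected greedily from the candidates. Part (a) also needs a rough initial matrix $S_0$, which we obtain from an affine-invariant test. The test applies a random rotation to a group of seven draws and checks that the product of their densities does not fall too much (Appendix E).

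### 3.3 Recovery of unvisited modes

An unconverged sampler may give the modes wrong weights, or miss most of them. The next result allows the draws to come from an arbitrary density $\nu$.

**Theorem 3.3 (Recovery from biased draws).** *Let $q_1,\dots,q_k$ be $\kappa$-regular Gaussians with $\int\nu\wedge\pi\wedge q_i\ge\alpha$ for each $i$. Let $0<\epsilon\le1/2$, $\lambda=k/(\alpha\epsilon)$ and $B=|\mathcal S|\lambda^{C\kappa}$. From $C\alpha^{-1}\log(\kappa\lambda)$ independent draws from $\nu$ and evaluations of $\gamma$, one can compute in time $(dB)^C$ a Gaussian mixture $\hat q$ such that, with probability at least $1-\epsilon$,*
$$
q_i(\{q_i>B\hat q\})\le\epsilon\qquad\text{for all }i.
$$
*On this event, $U_{MB}(\hat q)\le U_M(q^*)+M\epsilon$ for every $M\ge1$ and every mixture $q^*$ of the $q_i$.*

Thus $\hat q$ covers the modes of $\pi$ that lie under $q_i$, including those to which $\nu$ gives no mass. Since the conclusion is much stronger than the hypothesis, the theorem can be iterated along the fixed leg.

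**Corollary 3.4 (Tuning without posterior draws).** *Set $q_{i,0}=\pi_0$. Suppose there are $\kappa$-regular Gaussians $q_{i,n}$, unknown to the algorithm, such that*
$$
\int\pi_{\beta_{n-1}}\wedge\pi_{\beta_n}\wedge q_{i,n-1}\wedge q_{i,n}\ge\alpha,\qquad1\le i\le k,\quad1\le n\le N .
$$
*Then the conclusion and time bound of Theorem 3.3 hold for $q_{1,N},\dots,q_{k,N}$, with $\lambda=kN/(\alpha\epsilon)$. The algorithm uses only draws from $\pi_0$ and evaluations of the unnormalized path densities.*

This hypothesis plays the role of the overlap and persistence conditions of [4]. Approximation by Gaussians replaces their condition of mixing within modes.

### 3.4 Limits of recovery

When the condition number is large, forgetting cannot be repaired efficiently, even if a single Gaussian would be a good reference.

**Theorem 3.5 (Cost of forgetting).** *Let $n\ge1$, $\kappa\ge2$, $M\ge16\kappa^{2n}$ and $B\ge1$. Consider any algorithm that receives $n$ independent target draws, makes at most $K$ evaluations, and returns a density $\hat q$. There is a target with $\pi\le Mq^*$, where $q^*=\mathcal N(0,\Sigma)$ and $I\preceq\Sigma\preceq\kappa I$, for which*
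$$
\mathbb E\,U_B(\hat q)\ge\frac12-2n(K+B)\exp\Big(-\frac{\min\{\kappa\log M,\ d\}}{36}\Big).
$$

The proof still applies if the algorithm gets unlimited draws from the modes it has visited. The exponent in Theorem 3.3 must therefore grow linearly in $\kappa$.

The theorem also quantifies what the fixed leg contributes. Take $k=1$, constant $\epsilon$ and large $d$. With fewer than about $\log M/(2\log\kappa)$ draws, the cost is $M^{\Omega(\kappa)}$. With $O(\log(\kappa M))$ draws, Theorem 3.2(b) lowers it to $M^{O(\log(\kappa M))}$.

## 4 Conclusion

Given target draws and density evaluations, the existence of a good Gaussian mixture reference is enough to compute a comparable one. For well-conditioned components, biased draws suffice. These are complexity results. The constants are large, and we make no claim about practical performance. The guarantee replaces $M$ by the larger factor $B$, which is quasi-polynomial in $kM/\epsilon$ for arbitrary covariances. Whether Theorem 3.2(a) holds with polynomial $B$ remains open.

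## A Pieces of the target and standard facts

Throughout the appendices, $L\ge11$ is a parameter known to the algorithms.

**Definition A.1 (Piece).** A *piece* of $\pi$ is a pair $(\mu,q)$, where $\mu$ is a probability density and $q=\mathcal N(m,\Sigma)$, such that $\mu\le e^L\pi$ and $\mu\le e^Lq$.

This notion is affine invariant. An event of $q$-probability $p$ has $\mu$-probability at most $e^Lp$.

Suppose that draws come from a density $\nu\ge a\mu$. For the analysis only, we *mark* a draw $x$ with probability $a\mu(x)/\nu(x)$. Each draw is then marked with probability $a$. Given the marks, the marked draws are independent with law $\mu$.

We use the following facts. See [25] for the first two.

**(F1)** If $\xi$ is standard normal and $A$ is symmetric, then $\xi^\top A\xi\le\operatorname{tr}A+2\|A\|_F\sqrt t+2\|A\|_{\rm op}t$ with probability at least $1-e^{-t}$. In particular, for any matrix $A$, we have $|A\xi|^2\le2\|A\|_F^2+3\|A\|_{\rm op}^2t$ with that probability.

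**(F2)** For a class of sets with VC dimension $V$, the empirical frequencies of $C(V+t)/\delta^2$ or more independent draws are uniformly within $\delta$ of their means, with probability at least $1-e^{-t}$. Slabs have VC dimension $O(d)$. Sets $\{|Q|>a\}$ with $Q$ quadratic have VC dimension $O(d^2)$.

**(F3)** If symmetric matrices $A,A'$ have orthonormal eigenpairs $(a_i,u_i)$ and $(a'_j,u'_j)$, then
$$
\|A-A'\|_F^2=\sum_{i,j}(a_i-a_j')^2\langle u_i,u_j'\rangle^2 .
$$
Hence $\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\|A-A'\|_F$.

**(F4)** If $A\succeq I$, $\tau>0$, and $w$ lies in a subspace $W$, then
$$
\varphi_A(x-w)\le(1+\tau)^{(\dim W)/2}\,e^{|w|^2/(2\tau)}\,\varphi_{A+\tau P_W}(x).
$$
Indeed, $x^\top(A+\tau P_W)^{-1}x$ is the minimum over $w\in W$ of $(x-w)^\top A^{-1}(x-w)+|w|^2/\tau$, and $\det(A+\tau P_W)\le(1+\tau)^{\dim W}\det A$.

## B Proof of Proposition 3.1

The state after $t$ proposals is one of $t+1$ draws from $q$. Thus $\nu_t\le(t+1)q$, which gives the lower bound. Let $g=\pi\wedge Mq$. The stationary acceptance probability is
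$$
\iint\pi(x)q(y)\wedge\pi(y)q(x)\ \ge\ \frac1M\iint g(x)g(y)=\frac{(1-U_M(q))^2}M .
$$

For the upper bound we may assume $\int g\ge\epsilon$. Put $w=\pi/q$ and $W=M/\epsilon$. The target chain $X_t$ is an independence sampler. Couple it with a stationary copy $X_t'$ by common proposals and uniform variables, as in [26].

The chain with the larger initial weight keeps the larger weight until its first move, and at that move the two chains meet. If its weight is at most $W$, it moves at each step with probability at least $\int q\wedge(\pi/W)\ge\epsilon^2/M$.

Suppose that the chains have not met by time $t$, and that $w(X_0)\le W$ and $w(X_t')\le W$. Then both initial weights were at most $W$. This event therefore has probability at most $e^{-1/\epsilon}\le\epsilon$. Also $q(w>W)\le1/W\le\epsilon$. Hence, for every set $A$,
$$
\nu_t(A)\ge\pi(A\cap\{w\le W\})-2\epsilon\ge\int_Ag-Mq(w>W)-2\epsilon\ge\int_Ag-3\epsilon .\qquad\square
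$$

## C Accuracy of the local fit

Fix a piece $(\mu,q)$. For a density $f$, write $f_s=f*\varphi_{sI}$ and $f^y(x)=f(x)\varphi_{sI}(y-x)/f_s(y)$.

**Lemma C.1 (Smoothing removes outliers).** *Let $X\sim\mu$ and $Y=X+\sqrt s\,z$, with $z$ an independent standard normal vector. Let $\rho$ be a positive random density, which may depend on $(X,Y)$. Given these, draw $X_1',\dots,X_K'$ independently from $\rho$, and set*
$$
\hat p=\frac1K\sum_j\frac{\gamma(X_j')\,\varphi_{sI}(Y-X_j')}{\rho(X_j')},\qquad u=\log\frac{\hat p}{Zq_s(Y)} .
$$
*There is an event $\mathcal A$ with $\mathbb E[e^{|u|}1_{\mathcal A}]\le3e^L$ such that, whenever $K\ge4e^{2L}t^3H$,*
$$
\mathbb P\Big(\mathcal A^c,\ \int(q^Y)^2/\rho\le H\Big)\le\frac2t .
$$

*Proof.* The vector $Y$ has density $\mu_s\le e^Lq_s$, and $\hat p$ has conditional mean $Z\pi_s(Y)$. Thus $\mathbb Ee^u=\int\mu_s\pi_s/q_s\le e^L$.

Let $\mathcal A=\{K^{-1}\sum_j\mu^Y(X_j')/\rho(X_j')\ge1/2\}$. On this event $\hat p\ge\frac12e^{-L}Z\mu_s(Y)$. Since $\mathbb E[q_s(Y)/\mu_s(Y)]\le1$, we get $\mathbb E[e^{-u}1_{\mathcal A}]\le2e^L$.

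The same expectation shows that $q_s(Y)\le t\mu_s(Y)$ except with probability $1/t$. In that case $\mu^Y\le e^Lt\,q^Y$. If also $\int(q^Y)^2/\rho\le H$, the average that defines $\mathcal A$ has conditional mean $1$ and variance at most $e^{2L}t^2H/K\le1/(4t)$. Chebyshev's inequality completes the proof. $\square$

For $\theta=(b,G)$ with $G$ symmetric, put $\|\theta\|^2=|b|^2+\|G\|_F^2$ and $Q_{c,\theta}(z)=c-b^\top z-\frac12z^\top Gz$.

**Lemma C.2 (Tails control coefficients).** *Let $\ell\ge11$, and let $z_1,\dots,z_n$ be independent standard normal vectors, with $n\ge Cd^2e^{3\ell}$. With probability at least $1-e^{-\ell}$, for all $(c,\theta)$,*
$$
\frac1n\sum_i\big(|Q_{c,\theta}(z_i)|-6\ell\big)_+\le3e^{-\ell}\quad\Longrightarrow\quad\|\theta\|^2\le784\,\ell .
$$

*Proof.* The hypothesis implies that $|Q(z_i)|>7\ell$ for at most a fraction $3e^{-\ell}$ of the points. On the event of (F2) with $\delta=e^{-\ell}$, it follows that $\mathbb P(|Q(z)|>7\ell)\le4e^{-\ell}$ for a standard normal $z$.

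Let $z'$ be an independent copy. Then $u=(z-z')/\sqrt2$ and $v=(z+z')/\sqrt2$ are independent and standard normal, and
$$
Q(z)-Q(z')=-u^\top(\sqrt2\,b+Gv).
$$
The variable $|\sqrt2\,b+Gv|^2$ has mean $V=2|b|^2+\|G\|_F^2$ and second moment at most $3V^2$. We may assume $V>0$. By the Paley–Zygmund inequality, this variable is at least $V/2$ with probability at least $1/12$. A standard normal variable exceeds $x$ in absolute value with probability at least $\frac12e^{-x^2}$. Conditioning on $v$, we obtain
$$
8e^{-\ell}\ge\mathbb P\big(|Q(z)-Q(z')|>14\ell\big)\ge\tfrac1{24}\exp(-392\ell^2/V).
$$
Since $\log192\le\ell/2$, this gives $V\le784\ell$. $\square$

For $S\succ0$, let $\sigma_i(S)$ be the ordered eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$. Define
$$
\Phi(S)=\sum_i\log_+\big(3/\sigma_i(S)\big).
$$
This measures how far the shape $S$ exceeds $\Sigma/3$.

**Proposition C.3 (Local fit).** *Suppose $\Phi(S)\le D$ for a known $D\ge L$, and use coordinates in which $S=I$. Given $X\sim\mu$, Algorithm 1 runs in time $d^Ce^{CD}$ and returns $\hat b$ and $0\preceq\hat G\preceq I$. With probability at least $1-11e^{-L}$,*
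$$
|\hat b-G(X-m)|^2+\|\hat G-G\|_F^2\le784L,\qquad\text{where }G=(I+\Sigma)^{-1}.
$$

*Proof.* We have $\log(Zq_s(X+\sqrt s\,z))=Q_{c_s,\theta_s}(z)$ for some $c_s$, where $\theta_s=(b_s,G_s)$ and
$$
b_s=\sqrt s\,(\Sigma+sI)^{-1}(X-m),\qquad G_s=s(\Sigma+sI)^{-1}.
$$

*The grid.* Let $\xi=\Sigma^{-1/2}(X-m)$ and $R^2=2d+6L$. By (F1), $|\xi|\le R$ except with probability $e^{-L}$. The smallest eigenvalue of $\Sigma$ is at least $3e^{-D}$. When $|\xi|\le R$, diagonalizing $\Sigma$ gives
$$
|b_s|\le R,\qquad\|\mathrm d\theta_s/\mathrm d\log s\|\le R,\qquad\|\theta_s\|^2\le R^2e^Ds .
$$
Take $J=\lceil R(D+2\log R)\rceil$ and $s_j=e^{(j-J)/R}$ for $0\le j\le J$. Then $\|\theta_{s_0}\|\le1$ and $\|\theta_{s_j}-\theta_{s_{j-1}}\|\le1$.

Put $\ell=L+\log J$. Let $\ell_j=\ell$ for $j<J$, and $\ell_J=L$. Set $\hat\theta_0=0$.

*One step.* At scale $s=s_j$, write $\hat\theta_{j-1}=(\hat b,\hat G)$ and draw $n=\lceil Cd^2e^{3\ell}\rceil$ fresh points $z_i$. At $Y_i=X+\sqrt s\,z_i$, form the estimate $\hat p_i$ of Lemma C.1. In the variable $w=(x'-X)/\sqrt s$, the proposal is
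$$
\rho_i=\mathcal N\big((I-\hat G)z_i-\hat b,\ h(\hat G)\big),\qquad h(t)=\max\{1-t,\ 3/4\}.
$$
Let $\hat\theta_j$ minimize, to within $e^{-\ell_j}$, the loss
$$
\frac1n\sum_i\big(|\log\hat p_i-Q_{c,\theta}(z_i)|-3\ell_j\big)_+
$$
over $c\in\mathbb R$, $|b|\le R$ and $0\preceq G\preceq I$. If some $\hat p_i$ is zero, take $\hat\theta_j=0$.

After the one-dimensional minimization over $c$, this is a convex problem on a set of diameter $O(R)$. Its Lipschitz constant is at most the average of $|z_i|+|z_i|^2$. The projected subgradient method solves it in expected time $(de^\ell)^C$.

*Analysis.* Let $\mathcal E_j$ be the event that $|\xi|\le R$ and $\|\hat\theta_j-\theta_{s_j}\|^2\le784\ell_j$. We claim that $\mathbb P(\mathcal E_{j-1}\setminus\mathcal E_j)\le5e^{-\ell_j}$. Summing over $j$ then proves the proposition.

In the variable $w$, the density $q^{Y_i}$ is $\mathcal N((I-G_s)z_i-b_s,\ I-G_s)$. For $s\le1$,
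$$
\log\frac{\det h(G_s)}{\det(I-G_s)}=\sum_i\log_+\Big(\frac34\Big(1+\frac s{\sigma_i}\Big)\Big)\le D .
$$
So $q^{Y_i}$ is at most $e^{D/2}$ times the Gaussian with the same mean and covariance $h(G_s)$.

For $\frac34I\preceq V,V'\preceq I$, put $E=V'^{-1/2}(V-V')V'^{-1/2}$. Gaussian integration gives
$$
\begin{aligned}
\log\int\frac{\varphi_V(w-a)^2}{\varphi_{V'}(w)}\,\mathrm dw&=a^\top(2V'-V)^{-1}a-\tfrac12\log\det(I-E^2)\\
&\le2|a|^2+\|V-V'\|_F^2 .
\end{aligned}
$$
Together with (F3), this shows that
$$
\log\int\frac{(q^{Y_i})^2}{\rho_i}\le D+2\big|(\hat G-G_s)z_i+\hat b-b_s\big|^2+\|\hat G-G_s\|_F^2 .
$$

On $\mathcal E_{j-1}$ we have $\|\hat\theta_{j-1}-\theta_s\|^2\le C\ell$ and $\|\hat G-G_s\|_{\rm op}\le1$. Let $t=3ne^\ell$. The point $z_i$ is independent of $(X,\hat\theta_{j-1})$. By (F1), the last integral is therefore at most $H=e^{D+C\ell}t^C$, except with probability $1/t$.

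Take $K=\lceil4e^{2L}t^3H\rceil\le d^Ce^{CD}$, and let $\mathcal A_i,u_i$ be as in Lemma C.1. The probability that $\mathcal E_{j-1}$ holds and some $\mathcal A_i$ fails is at most $3n/t=e^{-\ell}$.

Next, $\mathbb E[(|u_i|-3\ell_j)_+1_{\mathcal A_i}]\le3e^{L-3\ell_j}\le3e^{-2\ell_j}$. By Markov's inequality, outside a further event of probability $3e^{-\ell_j}$, the true quadratic has loss at most $e^{-\ell_j}$. It is feasible, so the fitted quadratic has loss at most $2e^{-\ell_j}$. Their difference then satisfies the hypothesis of Lemma C.2 with parameter $\ell_j$. That lemma fails with probability at most $e^{-\ell_j}$, which proves the claim. $\square$

## D Covering a piece

Set
$$
C_1=3200\cdot784,\qquad T=\lceil\log_2\kappa\rceil,\qquad D=2C_1LT,\qquad r_0=\lceil3C_1L\rceil .
$$
Algorithm 2 calls Algorithm 1 with this $D$. It has two versions: (i) $r=0$, and (ii) $r=2r_0$.

**Proposition D.1 (Candidates).** *Let $(\mu,q)$ be a piece with $S_0\preceq\Sigma\preceq\kappa S_0$. Suppose the draws are independent with density $\nu\ge a\mu$, where $a\ge\alpha$ and $100e^{-L}\le\alpha\le1/2$. Algorithm 2 returns at most $B_0$ Gaussians in time $d^CB_0$. With probability at least $1-Ce^{-L}$, one of them, $\hat q$, satisfies the following.*

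*(i) With $C\alpha^{-1}(\log\kappa+L)$ draws and $B_0=e^{C\kappa L}$, we have $q(\{q>B_0\hat q\})\le3e^{-2L}$.*

*(ii) With $C\alpha^{-1}(\log\kappa+L\log(1/\alpha))$ draws and $B_0=(\kappa/\alpha)^{CL}$, we have $a\mu(\{q>B_0\hat q\})\le\alpha$.*

### D.1 Growing the shape

Let $\Psi_K(S)=\sum_i\log_+(\sigma_i(S)/K)$. If $S\preceq S'$, then $\sigma_i(S')\le\sigma_i(S)$ for all $i$, and the logarithms of these ratios sum to $\log\det S'-\log\det S$. Therefore
$$
\Phi(S')-\Phi(S)\ \text{ and }\ \Psi_K(S)-\Psi_K(S')\ \text{ both lie in }\ [0,\ \log\det S'-\log\det S].\tag{1}
$$

**Lemma D.2 (One growth step).** *Suppose $\|\hat G-G\|_F^2\le784L$ at the shape $S$, and let $S'$ be the resulting child. Then, for all $K\ge64$,*
$$
\Phi(S')\le\Phi(S)+C_1L,\qquad\Psi_K(S')\le\Psi_{2K}(S)+C_1L .
$$

*Proof.* Take $S=I$, so that $S'=I+P$. Let $\Pi_1$ project onto the eigenvectors of $\Sigma$ with $\sigma_i<9$, and $\Pi_2$ onto those with $\sigma_i\ge39$. The corresponding eigenvalues of $G$ are above $1/10$ and at most $1/40$, respectively. By (F3),
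$$
\operatorname{tr}(\Pi_1P)\le400\cdot784L,\qquad\operatorname{tr}(\Pi_2(I-P))\le1600\cdot784L .
$$
For any $0\preceq A\preceq I$ and any projector $\Pi$, we have $A\preceq2\Pi A\Pi+2(I-\Pi)$.

This gives $S'\preceq S_1+2\Pi_1P\Pi_1$, where $S_1=\Pi_1+3(I-\Pi_1)$. We have $\Phi(S_1)=\Phi(I)$. Adding the second term raises the log determinant by at most $2\operatorname{tr}(\Pi_1P)$. The first claim follows from (1).

Similarly, $S'^{-1}=\frac12I+\frac12(I-P)\preceq S_2^{-1}+\Pi_2(I-P)\Pi_2$, where $S_2^{-1}=\frac12\Pi_2+\frac32(I-\Pi_2)$. Since $\frac32\cdot39<K$, we have $\Psi_K(S_2)=\Psi_{2K}(I)$. Adding the second term raises the log determinant by at most $2\operatorname{tr}(\Pi_2(I-P))$. The second claim follows from (1). $\square$

Call a recorded pair $(S,\hat G)$ *good* if:

- $\Phi(S)\le D$;
- every $\sigma_i(S)$ is at most $3\kappa$;
- at most $r_0$ of the $\sigma_i(S)$ exceed $128$;
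- $\|\hat G-G\|_F^2\le784L$.

**Lemma D.3 (A good pair is recorded).** *With a first batch of $n_1=\lceil C(T+L)/\alpha\rceil$ draws, at most $e^{CD}$ pairs are recorded. One of them is good with probability at least $1-e^{-L}$.*

*Proof.* Nodes of the tree correspond to sets of at most $2T$ draws. Their number is at most $(en_1/2T)^{2T}\le(C/\alpha)^{2T}e^{2L}\le e^{CD}$.

Follow one path from the root $S^{(0)}=S_0/3$. Move to the new child whenever the current draw is marked and its fit satisfies the bound of Proposition C.3. We have $\Phi(S^{(0)})=0$, so Lemma D.2 gives $\Phi(S^{(j)})\le D$ for all $j\le2T$.

The current shape is independent of the next draw. Each draw therefore advances the path with conditional probability at least $\alpha/2$. By a Chernoff bound, the path reaches depth $2T$ with probability at least $1-e^{-L}$.

Shapes increase along the path, so all $\sigma_i$ stay at most $3\kappa$. Since $\Psi_{64\cdot2^T}(S^{(0)})=0$, Lemma D.2 gives $\Psi_{64}(S^{(T)})\le C_1LT$. Let $v_j$ be the number of $\sigma_i(S^{(j)})$ above $128$. The same lemma gives
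$$
\Psi_{64}(S^{(j+1)})\le\Psi_{64}(S^{(j)})-v_j\log2+C_1L .
$$
Summing over $T\le j<2T$ shows that some $v_j$ is at most $2C_1L/\log2\le r_0$. The pair recorded at that step of the path is good. $\square$

### D.2 Centres and densities

Condition on a good pair, and use coordinates in which $S=I$. Let $\bar\Sigma=f(G)$, which is $\Sigma$ with its eigenvalues clipped to $[3,128]$. By (F3), $\|\hat\Sigma-\bar\Sigma\|_F^2\le CL$.

Let $\Pi$ project onto the eigenvectors with $\sigma_i>128$. Put $\Pi^\perp=I-\Pi$ and $p(x)=m+\Pi(x-m)$.

**Lemma D.4 (Centres).** *For a marked draw $X_j$ of the second batch, with probability at least $1-13e^{-L}$,*
$$
|c_j-p(X_j)|\le\delta:=C\sqrt D,\qquad|p(X_j)-m|^2\le C\kappa L .
$$
*The second bound alone fails with probability at most $e^{-L}$.*

*Proof.* Let $\xi=\Sigma^{-1/2}(X_j-m)$. Then
$$
c_j-p(X_j)=\Xi\xi-(I+\hat\Sigma)\big(\hat b_j-G(X_j-m)\big),
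$$
where
$$
\Xi=\big[\Pi^\perp-(I+\bar\Sigma)G\big]\Sigma^{1/2}+(\bar\Sigma-\hat\Sigma)G\Sigma^{1/2}.
$$
The first summand of $\Xi$ is diagonal in an eigenbasis of $\Sigma$. Its entries are zero for $3\le\sigma_i\le128$, and at most $12$ in absolute value for $\sigma_i>128$. For $\sigma_i<3$ they are at most $(3-\sigma_i)/2$ in absolute value, and $(3-\sigma_i)^2\le9\log(3/\sigma_i)$.

Hence $\|\Xi\|_F^2\le CD$ and $\|\Xi\|_{\rm op}\le C$. Apply Proposition C.3 to $\hat b_j$. Apply (F1) under $q$, with $t=2L$, to $\Xi\xi$ and to $\Pi\Sigma^{1/2}\xi$. $\square$

**Lemma D.5 (Density comparison).** *Let $\zeta(x)\in\mathbb R^d$ be a measurable function of $p(x)$. Outside a set of $q$-probability $3e^{-2L}$,*
$$
q(x)\le\exp\big(CD+C|\zeta(x)-p(x)|^2\big)\,\varphi_{\hat\Sigma}(x-\zeta(x)).
$$

*Proof.* Under $q$, the vector $y=x-p(x)$ is independent of $p(x)$ and has covariance $\Gamma=\Pi^\perp\Sigma\preceq128I$. We have $(x-m)^\top\Sigma^{-1}(x-m)\ge y^\top\bar\Sigma^{-1}y$ and $\log\det\bar\Sigma-\log\det\Sigma\le D$. With $F=\hat\Sigma^{-1}-\bar\Sigma^{-1}$, it follows that
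$$
2\log\frac{q(x)}{\varphi_{\hat\Sigma}(y)}\le D+\Big[\log\frac{\det\hat\Sigma}{\det\bar\Sigma}+\operatorname{tr}F\bar\Sigma\Big]+\operatorname{tr}F(\Gamma-\bar\Sigma)+\big[y^\top Fy-\operatorname{tr}F\Gamma\big].
$$

The first bracket is $\sum_i(\tau_i-1-\log\tau_i)$, where the $\tau_i\in[3/128,128/3]$ are the eigenvalues of $\hat\Sigma^{-1/2}\bar\Sigma\hat\Sigma^{-1/2}$. It is at most $C\|\hat\Sigma-\bar\Sigma\|_F^2\le CL$. The next term is at most $CD$, because $\|F\|_F^2\le CL$ and $\|\Gamma-\bar\Sigma\|_F^2\le CD$. Since $\|F\|_{\rm op}\le1$, (F1) bounds the last bracket by $CL$, except with probability $e^{-2L}$.

Finally, with $v=\zeta(x)-p(x)$,
$$
2\log\frac{\varphi_{\hat\Sigma}(y)}{\varphi_{\hat\Sigma}(y-v)}=v^\top\hat\Sigma^{-1}v-2v^\top\hat\Sigma^{-1}y .
$$
Given $p(x)$, the last term is a centred Gaussian with variance at most $C|v|^2$. So the right side is at most $C|v|^2+CL$, except with probability $e^{-2L}$. $\square$

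### D.3 Proof of Proposition D.1

Call a draw of the second batch *clean* if it is marked and satisfies both bounds of Lemma D.4. Given the first batch, the draws are clean independently, each with probability at least $\alpha/2$. If the batch has $n_2\ge CL/\alpha$ draws, it contains a clean draw $j_0$ except with probability $e^{-L}$.

*(i)* Take $n_2=\lceil CL/\alpha\rceil$, and take $\zeta=c_{j_0}$ in Lemma D.5. Note that $D\le C\kappa L$. By (F1), $|c_{j_0}-p(x)|^2\le C\kappa L$ outside a set of $q$-probability $e^{-2L}$. The proof of Lemma D.5 excludes only two other sets of this probability. So $\hat q=\mathcal N(c_{j_0},\hat\Sigma)$ has the required property.

*(ii)* Take $n_2=\lceil CL\alpha^{-1}\log(1/\alpha)\rceil$. The vectors $y_j=c_j-c_{j_0}$, for clean $j$, lie within $2\delta$ of the range of $\Pi$. We claim that some set $J$ of at most $r=2r_0$ of them spans a space $W$ that is within $4\delta$ of all of them.

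If their rank is at most $r$, take a basis. Otherwise, choose $r$ of them that span the largest volume. Suppose another clean vector is at distance $\varrho>0$ from $W$, and let $Y$ be the matrix with these $r+1$ columns.

By maximality, each column of $Y$ is at distance at least $\varrho$ from the span of the others. Thus there is a matrix $F$ with $F^\top Y=I_{r+1}$ whose columns have norm at most $1/\varrho$. The matrix $F^\top\Pi Y$ has rank at most $r_0$. With $\|\cdot\|_*$ the nuclear norm,
$$
\frac{r+1}2\le\|I_{r+1}-F^\top\Pi Y\|_*\le\|F\|_F\,\|\Pi^\perp Y\|_F\le(r+1)\frac{2\delta}\varrho .
$$
Hence $\varrho\le4\delta$, as claimed. It follows that every clean draw lies in
$$
\mathcal H_{j_0,J}=\{x:\operatorname{dist}(p(x),\,c_{j_0}+W)\le5\delta\}.
$$

Now fix any index $j_0$ and any set $J$ with $|J|\le r$, and condition on the corresponding centres. Suppose $a\mu(\mathcal H_{j_0,J}^c)>\alpha/2$. Each remaining draw is then independently clean and outside $\mathcal H_{j_0,J}$ with probability at least $\alpha/2-13e^{-L}\ge\alpha/4$. So the probability that some such set contains all the clean draws is at most
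$$
n_2\,(en_2/r)^r\,e^{-\alpha(n_2-r-1)/4}\le e^{-L}.
$$
Outside this event, the set found above satisfies $a\mu(\mathcal H_{j_0,J}^c)\le\alpha/2$.

Let $\zeta(x)=c_{j_0}+w$ be the point of $c_{j_0}+W$ nearest to $p(x)$. Suppose that $x\in\mathcal H_{j_0,J}$, that $|p(x)-m|^2\le C\kappa L$, and that $x$ is outside the exceptional set of Lemma D.5. Then $|w|^2\le C\kappa L$. That lemma and (F4) give
$$
q(x)\le e^{CD}\,\varphi_{\hat\Sigma}(x-c_{j_0}-w)\le e^{CD}(1+\kappa)^{r/2}e^{CL}\,\varphi_{\hat\Sigma+\kappa P_W}(x-c_{j_0}).
$$
The factor on the right is at most $\kappa^{CL}$. The excluded points have $a\mu$-mass at most $\alpha/2+4e^{-L}\le\alpha$.

Each recorded pair yields $n_2$ candidates in version (i), and at most $n_2(en_2/r)^r\le\alpha^{-CL}$ in version (ii). Lemma D.3 and Proposition C.3 now give the bounds on list size and time. $\square$

## E Preconditioning

**Proposition E.1 (Rough shape).** *Let $(\mu,q)$ be a piece with $\alpha\mu\le\pi$ and $\alpha\ge e^{-L}$. From $C(d^2+(d+L)/\alpha)$ draws from $\pi$, one can compute a list of positive definite matrices in time $d^Ce^{CL}$. With probability at least $1-Ce^{-L}$, the list contains an $S$ with $e^{-CL}\Sigma\preceq S\preceq e^{CL}\Sigma$.*

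The construction is affine equivariant, so we take $q=\mathcal N(0,I)$ in the analysis.

Let $\mathcal O$ be the group of $7\times7$ orthogonal matrices that fix the all-ones vector $\mathbf 1$. It acts on tuples $\mathbf x=(x_1,\dots,x_7)$ of points of $\mathbb R^d$ by $(O\mathbf x)_i=\sum_jO_{ij}x_j$. Write $\mathbf f(\mathbf x)=\prod_if(x_i)$, and let $\bar{\mathbf f}$ be its average over the group. The action preserves Lebesgue measure and the function $\mathbf q$.

Put $t=e^{7L}$, $K=\lceil4t^3\rceil$ and $H=2t^4$. To *test* a tuple, draw independent uniform $O_1,\dots,O_K\in\mathcal O$. The tuple *passes* if
$$
\frac1K\sum_j\boldsymbol\gamma(O_j\mathbf x)\ge\frac{\boldsymbol\gamma(\mathbf x)}H .
$$

**Lemma E.2 (Tuples from the piece pass).** *Seven independent draws from $\mu$ pass with probability at least $1-3/t$.*

*Proof.* We have $\boldsymbol\mu\le t\boldsymbol\pi$ and $\boldsymbol\mu\le t\mathbf q$. Under $\boldsymbol\mu$, the ratio $\boldsymbol\pi/\mathbf q$ has mean at most $t$. The ratio $\mathbf q/\bar{\boldsymbol\mu}$ is invariant under the group, so its mean is at most $1$. Except with probability $2/t$, we therefore have $\boldsymbol\pi(\mathbf x)\le t^2\mathbf q(\mathbf x)$ and $\bar{\boldsymbol\mu}(\mathbf x)\ge\mathbf q(\mathbf x)/t$.

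In that case, the variables $\boldsymbol\mu(O_j\mathbf x)$ have mean $\bar{\boldsymbol\mu}(\mathbf x)$ and are bounded by $t^2\bar{\boldsymbol\mu}(\mathbf x)$. By Chebyshev's inequality, their average is at least $\bar{\boldsymbol\mu}(\mathbf x)/2$ except with probability $1/t$. The average of the $\boldsymbol\pi(O_j\mathbf x)$ is then at least $\mathbf q(\mathbf x)/(2t^2)\ge\boldsymbol\pi(\mathbf x)/H$. $\square$

Let $\psi(x)$ be the probability of passing when $x_1=x$ and $x_2,\dots,x_7$ are independent draws from $\mu$. Put $\delta=e^{-2L}/4$ and $\mathcal T=\{\psi\ge\delta\}$.

**Lemma E.3 (Points that pass have bounded moments).** *For every unit vector $v$, we have $\int_{\mathcal T}(v^\top x)^4\,\pi(x)\,\mathrm dx\le e^{CL}$.*

*Proof.* Let $\varrho=\sqrt{8L}$ and $R\ge10\varrho$. Define
$$
F=\{y\in\mathbb R^7:\ |y_1|>R,\ \ |y_i|\le\varrho\text{ for }i\ge2\}.
$$
Six draws from $\mu$ all satisfy $|v^\top x_i|\le\varrho$, except with probability $6e^{-3L}\le\delta/2$. By Markov's inequality, a tuple with $\boldsymbol\pi(\mathbf x)>0$ passes with probability at most $H\bar{\boldsymbol\pi}(\mathbf x)/\boldsymbol\pi(\mathbf x)$. Write $v^\top\mathbf x=(v^\top x_i)_{i\le7}$. Using $\mu\le e^L\pi$ and then the invariance of Lebesgue measure,
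$$
\frac\delta2\,\pi\big(\mathcal T\cap\{|v^\top x|>R\}\big)\le e^{6L}H\int\bar{\boldsymbol\pi}(\mathbf x)\,1_F(v^\top\mathbf x)\,\mathrm d\mathbf x\le e^{6L}H\sup_{y\in\mathbb R^7}\mathbb P(Oy\in F).
$$

The projection of $Oy$ onto the six-dimensional space $\mathbf 1^\perp$ is either zero or uniform on a sphere. The projection of a point of $F$ is nonzero, and it makes an angle at most $C\varrho/R$ with the line spanned by $e_1-\mathbf 1/7$. So the supremum is at most $C(\varrho/R)^5$. Integrating this tail bound proves the lemma. $\square$

*Proof of Proposition E.1.* Take a main sample of $n=\lceil d^2+C(d+L)/\alpha\rceil$ draws. Put $h=1+\lceil L^{-1}\log n\rceil$, and take an auxiliary sample of $\lceil C(h+L)/\alpha\rceil$ draws.

For each set of $6h$ auxiliary draws, split the set in order into $h$ groups of six. *Keep* a main draw if it passes the test with at least half of the groups. Let $\bar x$ be the mean of the kept draws, and output
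$$
S=\frac1n\sum_{x\text{ kept}}(x-\bar x)(x-\bar x)^\top
$$
if this matrix is positive definite. The number of sets is at most $(C/\alpha)^{6h}e^{6L}\le d^Ce^{CL}$.

Except with probability $2e^{-L}$, at least $6h$ auxiliary draws and $\alpha n/2$ main draws are marked. Consider the set formed by the first $6h$ marked auxiliary draws.

*Upper bound.* A point outside $\mathcal T$ is kept with probability at most $2^h\delta^{h/2}=e^{-Lh}\le e^{-L}/n$. So, except with probability $e^{-L}$,
$$
S\preceq\frac1n\sum_x1_{\mathcal T}(x)\,xx^\top .
$$
By Lemma E.3, the mean of the right side is at most $e^{CL}I$. Its expected squared Frobenius distance from that mean is at most $e^{CL}d^2/n\le e^{CL}$. Markov's inequality gives $S\preceq e^{CL}I$ outside a further event of probability $e^{-L}$.

*Lower bound.* By Lemma E.2 and Markov's inequality, a marked main draw is discarded with probability at most $6/t$. Thus at least three quarters of the marked draws are kept, except with probability $24/t$.

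Every slab of width $e^{-L}/2$ has $\mu$-mass at most $1/5$. By (F2), except with probability $e^{-L}$, no such slab contains more than a quarter of the marked draws. For every unit $v$, at least half of the marked draws are then kept and satisfy $|v^\top(x-\bar x)|\ge e^{-L}/4$. Hence $v^\top Sv\ge\alpha e^{-2L}/64$. $\square$

## F Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

### F.1 Proof of Theorem 3.2

Let $\epsilon'=\epsilon/5$, $\alpha=\epsilon'/k$ and $L=\log(M/\alpha)+C_0$, for a large absolute constant $C_0$. Write $q^*=\sum_iw_iq_i$, and define
$$
g_i=(\pi\wedge Mq^*)\,\frac{w_iq_i}{q^*},\qquad a_i=\int g_i .
$$
Then $g_i\le Mw_iq_i$, $\sum_ig_i\le\pi$ and $\sum_ia_i=1-U_M(q^*)$. Call $i$ *heavy* if $a_i\ge\alpha$. For heavy $i$, the pair $(g_i/a_i,q_i)$ is a piece.

*Candidates.* In case (a), first apply Proposition E.1 to separate draws and multiply its outputs by $e^{-CL}$. This gives a list $\mathcal S$ of size $d^Ce^{CL}$ for which every heavy $q_i$ is $\kappa$-regular, with $\kappa=e^{CL}$.

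In both cases, run Algorithm 2 from every $S_0\in\mathcal S$, using the same draws. Use version (i) if $\kappa\le\log(\kappa\lambda)$, and version (ii) otherwise. Let $\mathcal L$ be the list of all candidates.

By a union bound, except with probability $Cke^{-L}\le\epsilon'$, each heavy $i$ has a candidate $\hat q_i$ with $g_i(\{q_i>B_0\hat q_i\})\le\alpha$. In version (i) this follows from $g_i\le Mq_i$. Let $\mathcal I^*$ be the set of these at most $k$ candidates. Summing $g_i1\{q_i\le B_0\hat q_i\}$ over heavy $i$ gives
$$
\int\pi\wedge MB_0\max_{f\in\mathcal I^*}f\ \ge\ 1-U_M(q^*)-\epsilon'.\tag{2}
$$
We may assume that the right side is at least $\epsilon'$, since the theorem is trivial otherwise.

*Selection.* Let $\bar q$ be the uniform mixture over $\mathcal L$, and let $K=\lceil(MB_0|\mathcal L|/\epsilon')^C\rceil$. Let $\hat Z$ be the average of $\gamma/\bar q$ over $K$ draws from $\bar q$.

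Markov's inequality gives $\hat Z\le Z/\epsilon'$ except with probability $\epsilon'$. By (2), the weight $\pi/\bar q$ truncated at $MB_0|\mathcal L|$ has mean at least $\epsilon'$. So Chebyshev's inequality gives $\hat Z\ge\epsilon'Z/2$ except with probability $\epsilon'$. Set $\tau=2MB_0\hat Z/\epsilon'$. Then
$$
MB_0\le\tau/Z\le2MB_0/\epsilon'^2 .
$$

For $\mathcal I\subseteq\mathcal L$, let $F(\mathcal I)=\int\gamma\wedge\tau\max_{f\in\mathcal I}f$, with $F(\emptyset)=0$. Let $\hat F$ be its importance sampling estimate from $K$ fresh draws from $\bar q$. The summands are bounded by $\tau|\mathcal L|$. Hoeffding's inequality and a union bound give $|\hat F-F|\le\epsilon'Z$ on all $2^{|\mathcal L|}$ subsets, except with probability $\epsilon'$.

The function $\hat F$ is monotone and submodular. After $j$ steps, the greedy algorithm attains at least $1-e^{-j/k}$ times the value of any set of size at most $k$ [27]. So $\lceil k\log(1/\epsilon')\rceil$ steps produce a set $\mathcal I$ with $F(\mathcal I)\ge F(\mathcal I^*)-3\epsilon'Z$.

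Let $\hat q$ be the uniform mixture over $\mathcal I$. For any $B\ge2|\mathcal I|MB_0/\epsilon'^2$, inequality (2) gives
$$
1-U_B(\hat q)\ge F(\mathcal I)/Z\ge1-U_M(q^*)-4\epsilon'.
$$
The total failure probability is at most $4\epsilon'$. Since $L\le C\log\lambda$, Propositions D.1 and E.1 give the stated bounds on $B$, $n$ and the time. $\square$

### F.2 Proof of Theorem 3.3

We may assume $\alpha\le1/2$. Let $L=\log\lambda+C_0$, and let $\mu_i$ be $\nu\wedge\pi\wedge q_i$ normalized to have mass one. Then $(\mu_i,q_i)$ is a piece and $\nu\ge\alpha\mu_i$.

Run version (i) of Algorithm 2 from every $S_0\in\mathcal S$. Let $\hat q$ be the uniform mixture of the at most $|\mathcal S|B_0$ candidates. Proposition D.1 and a union bound give the first claim, with $B=|\mathcal S|B_0^2$. The second claim follows from
$$
(\pi-MB\hat q)_+\le(\pi-Mq^*)_++M\sum_iw_i(q_i-B\hat q)_+ .\qquad\square
$$

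### F.3 Proof of Corollary 3.4

Let $\epsilon'=\alpha\epsilon/(8N)$. Apply Theorem 3.3 successively to the targets $\pi_{\beta_1},\dots,\pi_{\beta_N}$, with overlap $\alpha/2$ and accuracy $\epsilon'$. The same $B$ applies at every step. At the first step, take $\nu=\pi_0$.

Suppose step $n-1$ has succeeded, with output $\hat q_{n-1}$. Let $\nu$ be the law of the two-chain leg from $\hat q_{n-1}$ to $\pi_{\beta_{n-1}}$ after $\lceil B\epsilon'^{-3}\rceil$ swap proposals. Independent runs of this leg give independent draws from $\nu$.

Let $h_i$ be the minimum of the four densities in the hypothesis, restricted to $\{q_{i,n-1}\le B\hat q_{n-1}\}$. Then $\int h_i\ge\alpha-\epsilon'$ and $h_i\le\pi_{\beta_{n-1}}\wedge B\hat q_{n-1}$. By Proposition 3.1, $\int(h_i-\nu)_+\le3\epsilon'$. Hence
$$
\int\nu\wedge\pi_{\beta_n}\wedge q_{i,n}\ge\alpha-4\epsilon'\ge\alpha/2 ,
$$
so the hypothesis of step $n$ holds. All steps succeed with probability at least $1-N\epsilon'\ge1-\epsilon$. $\square$

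## G Proof of Theorem 3.5

Let $\Delta^2=\frac12\min\{\kappa\log M,d\}$, and let $v_1,\dots,v_{2n}$ be independent uniform unit vectors. Define
$$
A_j=\{x:\ |x|\le3\sqrt d,\ \ v_j^\top x\ge\Delta\}.
$$
Under $\mathcal N(\Delta v_j,I)$, this set has probability at least $1/4$, and the probability does not depend on $v_j$. Let $f_j$ be that Gaussian conditioned on $A_j$, and put $\gamma=\pi=\frac1{2n}\sum_jf_j$.

Let $W$ be the span of the $v_j$, and let $q^*=\mathcal N(0,I+(\kappa-1)P_W)$. By (F4),
$$
\pi\le4\kappa^n\,e^{\Delta^2/(2(\kappa-1))}\,q^*\le4\kappa^n\sqrt M\,q^*\le Mq^* .
$$
For a fixed $x$, the usual bound on spherical caps gives $\mathbb P(x\in A_j)\le p:=e^{-\Delta^2/18}$.

Let $J$ be the set of components that produced none of the $n$ draws, so that $|J|\ge n$. Put $A=\bigcup_{j\in J}A_j$. Run the algorithm a second time, with the same draws and random seed, on the function $\frac1{2n}\sum_{j\notin J}f_j$. Given $J$, the queries and the output $\hat q'$ of this run are independent of $(v_j)_{j\in J}$.

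With probability at least $1-2nKp$, none of these queries lies in $A$, and then the two runs coincide. Moreover,
$$
\mathbb E\,U_B(\hat q')\ge\mathbb E\big[\pi(A)-B\hat q'(A)\big]\ge\frac12-2nBp .
$$
Since $0\le U_B\le1$, we obtain $\mathbb E\,U_B(\hat q)\ge\frac12-2n(K+B)p$ on average over the $v_j$. Some choice of the $v_j$ therefore satisfies this bound. $\square$
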